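# THE APPROXIMATION THRESHOLD OF THE FROBENIUS NUMBER AND OF UNBOUNDED BILEVEL KNAPSACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two bilevel knapsack problems in which the leader chooses the capacity and the follower may pack any number of copies of each item. The optimal value of the first is the Frobenius number of the weights. That of the second is the largest additive integrality gap of an integer knapsack. The data are encoded in binary, and the number of items is part of the input. We prove that approximating either value within any constant factor below 2 is $\Sigma_2^p$-hard. The constant is best possible unless the polynomial hierarchy collapses: a randomized polynomial time algorithm with an oracle for the follower's problem achieves factor 2. Without the oracle, approximating either value is NP-hard for every constant factor. The main tool is a gap theorem for $\forall\exists$ constraint satisfaction in which the universal player acts on each constraint separately. It also gives second-level hardness for approximating the covering radius of a binary linear code within every constant factor below 2, which matches a known upper bound.

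**Key words.** bilevel programming, knapsack problem, Frobenius number, polynomial hierarchy, approximability, covering radius

**AMS subject classifications.** 90C27, 90C60, 68Q17, 11D07

## 1. Introduction.

In a bilevel problem a leader moves first, and a follower then solves an optimization problem that depends on this move. If the follower's problem is NP-hard, the leader's problem is often complete for $\Sigma_2^p$, the second level of the polynomial hierarchy; Grüne and Wulf [11] give many examples. Such a problem cannot be solved by polynomially many calls to an integer programming solver, unless the hierarchy collapses. There are therefore two questions about its approximability. Which ratios can be reached in polynomial time? And which ratios can be reached at all by single-level methods, that is, in polynomial time with an NP oracle?

**Bilevel knapsack problems and their approximability.** Caprara, Carvalho, Lodi, and Woeginger [6] proved that three bilevel knapsack problems are $\Sigma_2^p$-complete, and found two extreme kinds of behavior. Their interdiction variant has a polynomial time approximation scheme, which Chen, Wu, and Zhang [7] extended to arbitrary profits. For the other two variants, including the capacity-setting variant of Dempe and Richter [8], every finite ratio is $\Sigma_2^p$-hard.

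All three hardness proofs start from the question of whether a given interval contains an integer that is not a subset sum [9]. If items may be repeated, this question leads to the Frobenius problem: find the largest amount that cannot be paid with coins of given denominations. Its decision version is also $\Sigma_2^p$-complete; see Matsubara [19] and Rothvoss [23]. To our knowledge, not even a polynomial time approximation scheme for the Frobenius number had been ruled out.

**Our contributions.** We consider the Frobenius problem and a zero-sum, unbounded form of the Dempe–Richter problem, whose value is the worst integrality gap of an integer knapsack. For binary input with arbitrarily many items, we show that both optimal values behave as follows.

- Approximation within any constant factor below 2 is $\Sigma_2^p$-hard (Theorem 4.1).
- Factor 2 can be reached in randomized polynomial time with an oracle for the follower's knapsack problem (Theorem 5.1).
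- Approximation within any constant factor is NP-hard (Theorem 5.3).

So these problems lie between the two extremes of [6]. Unless the hierarchy collapses, the best ratio for randomized single-level methods is exactly 2.

Hardness of approximation at the second level goes back to Ko and Lin [18] and Umans [25]. Mossel and Umans [20] found a threshold of 2 at the third level, for the VC dimension. The closest earlier work concerns covering radii. Guruswami, Micciancio, and Regev [12] proved that approximating the covering radius of a linear code is hard for the second level within *some* constant factor, and NP-hard within every constant factor. They also showed that the gap problem with factor 2 has an Arthur–Merlin protocol. For lattices in the maximum norm, Haviv and Regev [13] proved second-level hardness for factors below $3/2$. Our section 5 adapts ideas from [12].

The main new step is hardness all the way up to 2. A leader who picks a large integer controls its residues modulo different primes independently, and nothing forces these residues to describe one consistent truth assignment. We construct constraint systems with an almost perfect gap in which such inconsistency does not help the leader (Theorem 3.1). The same construction closes the gap that [12] left for binary codes (Theorem 4.6).

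**Organization of this paper.** Section 2 introduces the two problems and the results that we use from the literature. Section 3 proves the gap theorem. Section 4 treats ratios below 2, and section 5 treats ratios from 2 upward. Section 6 lists open questions.

## 2. Definitions and preliminaries.

We write $[k]=\{1,\dots,k\}$, and logarithms have base 2. To *approximate* an optimal value OPT within a factor $\rho$ means to compute a number between $\mathrm{OPT}/\rho$ and OPT. A promise problem is $\Sigma_2^p$-hard if every language in $\Sigma_2^p$ has a polynomial time many-one reduction to it that maps members to YES-instances and nonmembers to NO-instances.

### 2.1. The Frobenius (Frob) variant.

Let $b_1,\dots,b_n\ge2$ be integers with greatest common divisor 1. A nonnegative integer is *representable* if it is a nonnegative integer combination of the $b_i$, and is a *hole* otherwise. The largest hole is the *Frobenius number* $F$.

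The half-unit item from [6] turns $F$ into the value of a bilevel knapsack problem:

$$
\begin{aligned}
&\text{Maximize } x\,y_0 \text{ over } x\in\mathbb Z_{\ge0},\text{ where } y \text{ solves}\\
&\max\Big\{\tfrac12y_0+\sum_i b_iy_i:\ \tfrac12y_0+\sum_i b_iy_i\le x,\ y_0\in\{0,1\},\ y_1,\dots,y_n\in\mathbb Z_{\ge0}\Big\}.
\end{aligned}\tag{1}
$$

Indeed, the follower sets $y_0=1$ exactly when $x$ is a hole.

Kannan [16] computes $F$ in polynomial time for fixed $n$. Nijenhuis [21] gave a pseudopolynomial algorithm, and Klein [17] studies the fine-grained complexity. Before the completeness results [19, 23], Ramírez-Alfonsín [22] had shown NP-hardness under Turing reductions.

### 2.2. The integrality gap (IGap) variant.

Here item $i$ has a positive integer weight $b_i$ and a positive integer profit $a_i$. The leader earns $A=\max_i a_i/b_i$ for each unit of capacity and has to pay the follower's profit:

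$$
\begin{aligned}
&\text{Maximize } \gamma(x)=Ax-\sum_i a_iy_i \text{ over } x\in\mathbb Z_{\ge0},\text{ where } y \text{ solves}\\
&\max\Big\{\sum_i a_iy_i:\ \sum_i b_iy_i\le x,\ y\in\mathbb Z_{\ge0}^n\Big\}.
\end{aligned}\tag{2}
$$

Since $Ax$ is the value of the follower's linear relaxation, the optimum $\Gamma$ is the largest additive integrality gap over all capacities. Two packings can be combined, so

$$\gamma(x+x')\le\gamma(x)+\gamma(x').\tag{3}$$

An item with $a_i/b_i=A$ has $\gamma(b_i)=0$. Hence the maximum is attained at some $x<\max_i b_i$.

Hoşten and Sturmfels [15] compute such gaps in polynomial time in fixed dimension. Aliev, Henk, and Oertel [1] proved NP-hardness for knapsacks.

### 2.3. Results from the literature.

Our reductions use the following three facts.

**Proposition 2.1** (Haviv, Regev, and Ta-Shma [14]). *There are constants $d_0$ and $\varepsilon_0>0$ for which the following promise problem is $\Sigma_2^p$-hard. The input is a 3-CNF formula in universal variables $x$ and existential variables $y$, each occurring at most $d_0$ times.*

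- *YES: for some $x$, every $y$ satisfies at most a fraction $1-\varepsilon_0$ of the clauses.*
- *NO: for every $x$, some $y$ satisfies all clauses.*

**Proposition 2.2** (expander walks; see [2, 4]). *There is a constant $\Delta$ such that, for all sufficiently large $n$, one can construct in polynomial time a $\Delta$-regular graph on $n$ vertices with the following property. A uniformly random walk with $\ell$ vertices stays inside any given set of density $\mu$ with probability at most $((1+\mu)/2)^{\ell-1}$.*

**Proposition 2.3** (see Trevisan [24]). *For every constant $\rho$ there is a constant $k$ such that approximating the minimum size of a set cover within $\rho$ is NP-hard, even if all sets have at most $k$ elements.*

## 3. A gap theorem with independent universal choices.

In the following game the leader makes a separate choice for every constraint.

> **Problem:** MENU-CSP($\kappa$)
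>
> **Instance:** A set $V$ of variables with domain $[\kappa]$, and $N$ constraints. Constraint $j$ has a scope $V_j\subseteq V$ with $|V_j|\le\kappa$, and a menu of predicates $\Pi_{j,1},\dots,\Pi_{j,\kappa}$ on this scope. Every variable lies in at least one and at most $\kappa$ scopes.
>
> **Game:** The leader picks an option $\alpha_j\in[\kappa]$ for every $j$. Then the follower picks an assignment $\sigma\in[\kappa]^V$. The leader minimizes, and the follower maximizes, the fraction of the predicates $\Pi_{j,\alpha_j}$ that $\sigma$ satisfies.

**Theorem 3.1.** *For every $0<\varepsilon<1/2$ there is a constant $\kappa$ such that it is $\Sigma_2^p$-hard to distinguish instances of* MENU-CSP($\kappa$) *with value at most $\varepsilon$ (YES) from those with value at least $1-\varepsilon$ (NO).*

In our construction, each constraint asks the leader for the values of many universal variables. If the leader's earlier answers predict the next one, then the predictions form a truth assignment, and the follower responds to that assignment. If predictions fail often, then the leader's sequences of answers become rare, and the follower is allowed to discard rare sequences. Feige and Kilian [10] use a related dichotomy in their analysis of repeated two-prover games.

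### 3.1. From clauses to tests.

Put $\delta=\varepsilon/4$ and take a formula as in Proposition 2.1. We may assume that it is large. Place the graph of Proposition 2.2 on its clauses, and choose a constant $\ell$ with $(1-\varepsilon_0/2)^{\ell-1}\le\delta$. Every walk with $\ell$ vertices defines a *test*, the conjunction of its clauses. Let $\mathcal T$ be the set of tests.

A test $\tau$ has $q=3\ell$ *slots* $(\tau,h)$, three for each clause on the walk. Each slot names a universal variable $u(\tau,h)$. For a universal literal this is the variable of that literal. Every other slot names a new dummy universal variable.

For $a\in\{0,1\}^q$, let $\tau(a,y)$ be the truth value of the test when the universal variable in slot $h$ is given the value $a_h$. This is defined even if $a$ gives different values to two occurrences of one variable. Write $x|_\tau=(x_{u(\tau,h)})_{h\in[q]}$. The tests have these properties.

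- In the YES case there is an $x$ such that, for every $y$, at most a fraction $\delta$ of the tests have $\tau(x|_\tau,y)=1$.
- In the NO case, for every $x$ there is a $y$ with $\tau(x|_\tau,y)=1$ for all $\tau$.
- With $d=d_0\ell\Delta^{\ell-1}$, every universal variable is named by at most $d$ slots, and every existential variable is read by at most $d$ tests.

### 3.2. The construction.

Let $m=\lceil16qd/\varepsilon^2\rceil$. We create one constraint for every tuple $\boldsymbol\tau=(\tau_1,\dots,\tau_m)\in\mathcal T^m$. Its options are all tuples $(a^1,\dots,a^m)$ with $a^t\in\{0,1\}^q$.

Given a constraint, an option, and $\mathbf h=(h_1,\dots,h_m)\in[q]^m$, put

$$i_t=u(\tau_t,h_t),\qquad \beta_t=a^t_{h_t},\qquad K_t=(\beta_1,\dots,\beta_t).$$

Thus $\beta_t$ is the value that the leader claims for variable $i_t$. We call $K_t$ a *key*; the key $K_0$ is empty. We also define

$$
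\begin{aligned}
Z_t&=(i_1,\dots,i_t,\tau_{t+1},\dots,\tau_m)&&(0\le t\le m),\\
C_t&=(i_1,\dots,i_{t-1},\tau_{t+1},\dots,\tau_m)&&(1\le t\le m).
\end{aligned}
$$

So $Z_{t-1}$ carries the same information as $(C_t,\tau_t)$, and $Z_t$ the same as $(C_t,i_t)$.

The *prefix* of round $t$ is the sequence of slots $(\tau_1,h_1),\dots,(\tau_{t-1},h_{t-1})$. For a value $z$ of $Z_{t-1}$, let $S(z)$ be the set of prefixes whose slots name the variables $i_1,\dots,i_{t-1}$ listed in $z$. Then $|S(z)|\le d^{t-1}$.

For every $t\in[m]$ and $k\in\{0,1\}^{t-1}$, the follower has the following variables.

- For every value $c$ of $C_t$, there is a separate copy $y[t,c,k]$ of the vector of existential variables.
- For every value $z$ of $Z_{t-1}$, there is an *exemption variable* $E[t,z,k]$. Its possible values are the subsets of $S(z)$ of size at most $\delta|S(z)|$.

We say that round $t$ is *won* if

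$$\text{its prefix lies in }E[t,Z_{t-1},K_{t-1}],\quad\text{or}\quad\tau_t\big(a^t,\,y[t,C_t,K_{t-1}]\big)=1.\tag{4}$$

The predicate of the constraint and option holds if (4) is true for at least half of the pairs $(t,\mathbf h)\in[m]\times[q]^m$.

Over all its options, a constraint involves at most $m(2q)^m(q+1)$ variables. A variable is involved in at most $d^m$ constraints, because its index leaves at most $d$ possibilities for each of $\tau_1,\dots,\tau_m$. Domains have at most $2^{d^m}$ elements, and menus have $2^{qm}$ options. We delete unused variables, and repeat domain values and options where necessary. This gives an instance of MENU-CSP($\kappa$) for a constant $\kappa$, and the construction takes polynomial time.

### 3.3. The proof of Theorem 3.1.

Choose $\boldsymbol\tau$ and $\mathbf h$ uniformly and independently. Once the leader has fixed an option for every constraint, all quantities above are random variables. Given $Z_{t-1}=z$, the prefix of round $t$ is uniform on $S(z)$. Moreover, $z$ and the prefix together determine $\boldsymbol\tau$, and hence also $K_{t-1}$.

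(Proof for YES.) The leader takes the assignment $x$ from section 3.1 and always claims $a^t=x|_{\tau_t}$. Then $K_{t-1}=(x_{i_1},\dots,x_{i_{t-1}})$ is a function of $C_t$, and so also of $Z_{t-1}$.

Fix any assignment of the follower. Given $Z_{t-1}$, the exemption set in (4) is fixed and contains the prefix with probability at most $\delta$. Given $C_t$, the vector $y[t,C_t,K_{t-1}]$ is fixed while $\tau_t$ is uniform, so the test holds with probability at most $\delta$. Each round is therefore won with probability at most $2\delta=\varepsilon/2$. By Markov's inequality, at most a fraction $\varepsilon$ of the predicates hold.

(Proof for NO.) Fix arbitrary options of the leader. For each triple $(t,c,k)$ we define an assignment $x[t,c,k]$ to the universal variables. Its entry for variable $i$ is a most likely value of $\beta_t$ given

$$C_t=c,\qquad K_{t-1}=k,\qquad i_t=i.$$

The entry is arbitrary if this event is impossible. Let $M_t$ be the indicator of the event $\beta_t\ne x[t,C_t,K_{t-1}]_{i_t}$, that is, of a wrong prediction.

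The follower plays as follows.

- The vector $y[t,c,k]$ is chosen to satisfy all tests together with $x[t,c,k]$.
- The set $E[t,z,k]$ consists of the prefixes in $S(z)$ that produce the key $k$, provided there are at most $\delta|S(z)|$ of them. Otherwise it is empty.

To analyze this strategy, we measure how common the observed key is. Let

$$\varphi_t=\Pr[K_t=k\mid Z_t=z]\quad\text{evaluated at }(k,z)=(K_t,Z_t),$$

$$\psi_t=\Pr[K_{t-1}=k\mid Z_t=z]\quad\text{evaluated at }(k,z)=(K_{t-1},Z_t).$$

Given $Z_t=(c,i)$, the slot $(\tau_t,h_t)$ is uniform among the $d_i\le d$ slots that name $i$. Also, $h_t$ is independent of $(Z_{t-1},K_{t-1})$. Therefore

$$\Pr[K_{t-1}=k\mid Z_t=(c,i)]=\frac1{d_i}\sum_{(\tau,h):\,u(\tau,h)=i}\Pr[K_{t-1}=k\mid Z_{t-1}=(c,\tau)].\tag{5}$$

Keeping only the term of the observed slot gives

$$\psi_t\ge\varphi_{t-1}/d.\tag{6}$$

Applying convexity of the square to (5) gives

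$$\mathbb E\psi_t=\mathbb E\sum_k\Pr[K_{t-1}=k\mid Z_t]^2\le\mathbb E\sum_k\Pr[K_{t-1}=k\mid Z_{t-1}]^2=\mathbb E\varphi_{t-1}.\tag{7}$$

The ratio $\varphi_t/\psi_t$ is the conditional probability of the observed bit $\beta_t$ given $(Z_t,K_{t-1})$. It is at most $1/2$ when $M_t=1$. Hence $\varphi_t\le\psi_t-\frac12\psi_tM_t$. By (7),

$$\mathbb E[\psi_tM_t]\le2\,(\mathbb E\varphi_{t-1}-\mathbb E\varphi_t).$$

Since $\varphi_0=1$, summing over $t$ yields

$$\sum_{t=1}^m\mathbb E[\psi_tM_t]\le2.\tag{8}$$

Now suppose that round $t$ is lost. Its prefix is not exempt, so $\varphi_{t-1}>\delta$, and (6) gives $\psi_t>\delta/d$. Its test fails, so $a^t$ differs from $x[t,C_t,K_{t-1}]|_{\tau_t}$ in at least one slot. These two vectors, and the event that the round is lost, are determined by $\boldsymbol\tau$ and $h_1,\dots,h_{t-1}$. Conditioned on these data, $h_t$ selects a differing slot with probability at least $1/q$, and in that case $M_t=1$. Thus

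$$\mathbb E[\psi_tM_t]\ge\frac{\delta}{qd}\Pr[\text{round }t\text{ is lost}].$$

By (8), a uniformly chosen round is lost with probability at most $2qd/(\delta m)\le\varepsilon/2$. By Markov's inequality, at most a fraction $\varepsilon$ of the predicates fail. This proves Theorem 3.1. $\square$

## 4. Hardness results below ratio two.

This section proves our main result.

**Theorem 4.1.** *Fix $1\le\rho<2$. Given an instance in binary encoding and a positive rational $T$, it is $\Sigma_2^p$-hard to distinguish*

(a) *$F>\rho T$ from $F\le T$ for Frob, even if the ratio between the largest and the smallest weight is bounded by a constant that depends only on $\rho$;*

(b) *$\Gamma>\rho T$ from $\Gamma\le T$ for IGap.*

Both reductions pass through the same intermediate problem. A *cyclic system* consists of a modulus $M\ge2$ and generators $g_1,\dots,g_n\in[M-1]$ with positive integer costs $c_1,\dots,c_n$, where $g_1=c_1=1$. For $s\in\mathbb Z_M$ let

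$$\operatorname{dist}(s)=\min\Big\{\sum_i c_iy_i:\ \sum_i g_iy_i\equiv s\pmod M,\ y\in\mathbb Z_{\ge0}^n\Big\}.$$

The *diameter* of the system is $D=\max_s\operatorname{dist}(s)$.

### 4.1. The hardness proof for cyclic systems.

The residue $s$ will encode the leader's options. It will also shift the different occurrences of each variable independently. The next lemma makes these shifts harmless. Its color classes are universal sets in the sense of Alon, Bukh, and Sudakov [3].

**Lemma 4.2.** *For every $\kappa$ and every sufficiently large finite abelian group $H$, there is a map $f:H\to[\kappa]$ with the following property. For every $a\in[\kappa]$ and every $X\subseteq H$ with $|X|\le\kappa$, some translate of $X$ lies in $f^{-1}(a)$.*

*Proof.* Let $P=|H|$ and choose $f$ uniformly at random. We may assume $X\ne\emptyset$. The translates $X+k$ and $X+k'$ meet only if $k-k'\in X-X$. So $X$ has at least $P/\kappa^2$ pairwise disjoint translates. Each lies in $f^{-1}(a)$ with probability at least $\kappa^{-\kappa}$, independently of the others. The probability that some pair $(a,X)$ fails is at most $\kappa P^\kappa(1-\kappa^{-\kappa})^{P/\kappa^2}$, which is below 1 for large $P$. $\square$

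**Lemma 4.3.** *Fix $0<\varepsilon<1/2$. From an instance in Theorem 3.1 one can compute in polynomial time a cyclic system and an integer $U=O(N)$ such that all costs are bounded by a constant, $U\ge4/\varepsilon^2$, and $D\le2U$. Furthermore,*

$$\text{YES implies } D\ge(2-\varepsilon)U,\qquad\text{NO implies } D\le(1+2\varepsilon)U.$$

*Proof.* Fix a constant $P$ and a map $f$ from Lemma 4.2 for $H=\mathbb Z_P$. We regard $f$ as a periodic function on the integers. Put

$$W=\lceil4\kappa(\kappa+1)P/\varepsilon^2\rceil,\qquad U=WN,\qquad L=2U.$$

Each constraint $j$ gets a *block* of coordinates, namely $(j,0)$ and $(j,v)$ for $v\in V_j$. We assign distinct primes larger than $(\kappa+1)L$ to all coordinates. Such primes of polynomial magnitude can be found by sieving. Let $M$ be their product. By the Chinese remainder theorem, we identify an element of $\mathbb Z_M$ with its vector of least nonnegative residues.

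For an integer $z_0\ge0$, let $\operatorname{opt}(z_0)=\lfloor z_0/L\rfloor$ if this number lies in $[\kappa]$, and let $\operatorname{opt}(z_0)=1$ otherwise. There are three kinds of generators.

- The *unit generator* $(1,\dots,1)$ has cost 1.
- For every variable $v$, a *variable generator* of cost 1 is congruent to $-1$ in all coordinates $(j,v)$ and is zero elsewhere.
- Every nonzero vector $z=(z_0,(z_v)_{v\in V_j})$ supported on a block $j$ is a *block generator*. It costs $W$ if the values $f(z_v)$ satisfy $\Pi_{j,\operatorname{opt}(z_0)}$, and $2W$ otherwise.

A block has at most $\kappa+1$ coordinates, so there are polynomially many generators. The modulus has polynomially many bits. Using at most one generator per block shows $D\le2U$.

(Proof for YES.) Let $(\alpha_j)$ be an optimal choice of the leader. Consider the target $s$ with

$$s_{j,0}=(\alpha_j+1)L-1,\qquad s_{j,v}=L.$$

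It suffices to consider representations of $s$ that cost less than $2U=L$. Such a representation uses the unit generator $k_0<L$ times, and the generator of each variable $v$ some $k_v<L$ times. The generators of block $j$ must then add up to the vector with

$$z_0=(\alpha_j+1)L-1-k_0,\qquad z_v=L-k_0+k_v.$$

These numbers are positive and smaller than the primes, and $\operatorname{opt}(z_0)=\alpha_j$. The value $\sigma_v=f(L-k_0+k_v)$ does not depend on $j$, so it defines an assignment $\sigma$.

Every block needs at least one generator and so costs at least $W$. If $\sigma$ violates $\Pi_{j,\alpha_j}$, then block $j$ uses either one generator of cost $2W$ or at least two generators. This happens for at least $(1-\varepsilon)N$ blocks. Hence $\operatorname{dist}(s)\ge(2-\varepsilon)U$.

(Proof for NO.) Let $s$ be any target, and put $\alpha_j=\operatorname{opt}(s_{j,0})$. Choose an assignment $\sigma$ that satisfies at least $(1-\varepsilon)N$ of the predicates $\Pi_{j,\alpha_j}$.

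Fix a variable $v$, and divide the range $0\le k<(\kappa+1)P$ into $\kappa+1$ windows of $P$ consecutive integers. For a coordinate $(j,v)$ with prime $p$, the residue $(s_{j,v}+k)\bmod p$ wraps around at most once in this range. There are at most $\kappa$ such coordinates, so in some window none of them wraps around. In that window each residue equals $k$ plus a constant, and $k$ runs through all classes modulo $P$. Lemma 4.2 gives a value $k=k_v$ at which $f$ maps all these residues to $\sigma_v$.

Use the generator of each variable $v$ exactly $k_v$ times. Since $|V|\le\kappa N$, this costs at most $\kappa N(\kappa+1)P\le\varepsilon U$. The remainder in block $j$ is zero or a single block generator. It costs at most $W$ if $\sigma$ satisfies $\Pi_{j,\alpha_j}$, and at most $2W$ otherwise. The total is at most $(1+2\varepsilon)U$. $\square$

### 4.2. The hardness proof for Frob.

We use the description of $F$ by residue classes, due to Brauer and Shockley [5].

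**Lemma 4.4.** *Given a cyclic system and an integer $\Lambda\ge2$, the weights $M$ and $b_i=g_i+\Lambda Mc_i$ $(i\in[n])$ form an instance of Frob with*

$$(\Lambda-1)MD\le F\le(\Lambda+1)MD.$$

*Proof.* The weights $M$ and $b_1=1+\Lambda M$ are coprime. Let $w(s)$ be the least representable integer congruent to $s$ modulo $M$. The holes in this class are exactly its nonnegative members below $w(s)$, so $F=\max_sw(s)-M$.

We have $b_i\equiv g_i\pmod M$ and $\Lambda Mc_i\le b_i\le(\Lambda+1)Mc_i$. Hence

$$\Lambda M\operatorname{dist}(s)\le w(s)\le(\Lambda+1)M\operatorname{dist}(s).$$

The claim follows because $D\ge1$. $\square$

Apply this lemma with $\Lambda=\lceil1/\varepsilon\rceil$ to the system of Lemma 4.3, and put $T=(\Lambda+1)(1+2\varepsilon)MU$. In the NO case $F\le T$. In the YES case

$$\frac FT\ge\frac{(\Lambda-1)(2-\varepsilon)}{(\Lambda+1)(1+2\varepsilon)},$$

which exceeds $\rho$ for small $\varepsilon$. All weights lie between $M$ and $2W(\Lambda+1)M$. This proves Theorem 4.1(a).

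### 4.3. The hardness proof for IGap.

In IGap, small capacities need extra care, since they leave the follower no room to wrap around the modulus. We stack many copies of the cyclic system, so that only one copy is affected.

**Lemma 4.5.** *Given a cyclic system and integers $\bar D\ge D$ and $Q\ge2$, put $R=\bar D\lceil\log(2M\bar D)\rceil$. In time polynomial in $\bar D$ and the input length, one can construct an instance of IGap with*

$$\frac{RD}{1+2/Q}\le\Gamma\le R(D+Q+1).$$

*Proof.* Let $B=QM$. A *coin* is one of the following pairs (weight, loss):

- $(g_i,c_i)$ for $i\in[n]$;
- $(M,1)$;
- $(2^k,\bar D)$ for every integer $k\ge0$ with $2^k\le M\bar D$.

Every coin $(w,c)$ satisfies

$$w\le Mc\qquad\text{and}\qquad\operatorname{dist}(w\bmod M)\le c.\tag{9}$$

For each coin $(w,c)$ and each level $r=0,\dots,R-1$ we create an item with weight $wB^r$ and loss $c$. We add a top item with weight $B^R$ and loss 0. Let $A$ be one more than the largest loss, and give each item the profit $A\cdot\text{weight}-\text{loss}$. Then $A$ is the best profit-to-weight ratio.

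An unused unit of capacity contributes $A$ to the gap, whereas an item of weight 1 and loss 1 is available. So $\gamma(x)$ is the least total loss of a packing of weight exactly $x$.

(Upper bound.) We fill the capacity level by level. Suppose that $x_rB^r$ units remain at level $r$. If $x_r<M\bar D$, we finish with the binary expansion of $x_r$, at a loss of at most $R$.

Otherwise we pack a cheapest representation of $x_r\bmod M$. Its loss is at most $D$, and its coins weigh at most $MD\le x_r$. What remains of $x_r$ is a nonnegative multiple of $M$. Fewer than $Q$ coins $(M,1)$ reduce it to a multiple of $B$, and we move to the next level. After the last level we use top items. The total loss is at most $R(D+Q)+R$.

(Lower bound.) Choose $0\le s<M$ with $\operatorname{dist}(s)=D$, and put $x=s\sum_{r<R}B^r<B^R$. Consider a packing of weight exactly $x$. Let $w_r$ be the total weight of its coins at level $r$, and let $\ell_r$ be their total loss. Addition in base $B$ gives nonnegative integer carries $k_r$ with $k_0=k_R=0$ and

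$$w_r+k_r=s+Bk_{r+1}\qquad(0\le r<R).$$

Modulo $M$, this equation represents $s$ by the coins of level $r$ and $k_r$ copies of the generator $g_1=1$. So (9) gives $D\le\ell_r+k_r$. It also gives $Bk_{r+1}\le M\ell_r+k_r$, and summing over $r$ yields

$$\sum_rk_r\le\frac M{B-1}\sum_r\ell_r\le\frac2Q\sum_r\ell_r.$$

Therefore $RD\le(1+2/Q)\sum_r\ell_r$. $\square$

Apply this lemma to the system of Lemma 4.3 with $\bar D=2U$ and $Q=\lceil2/\varepsilon\rceil$. Then $Q+1\le4/\varepsilon\le\varepsilon U$. In the NO case $\Gamma\le T:=(1+3\varepsilon)RU$. In the YES case $\Gamma\ge(2-\varepsilon)RU/(1+\varepsilon)$, which exceeds $\rho T$ for small $\varepsilon$. This proves Theorem 4.1(b).

### 4.4. A consequence for linear codes.

Let a binary linear code be given by a parity-check matrix. Its *covering radius* is the least $r$ such that every vector in the column space is a sum of at most $r$ columns.

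**Theorem 4.6.** *Fix $1\le\rho<2$. Given a binary linear code and a positive rational $T$, it is $\Sigma_2^p$-hard to distinguish covering radius greater than $\rho T$ from covering radius at most $T$.*

*Proof.* Take an instance from Theorem 3.1. Let $H$ be a binary vector space of constant size that has more than $2\kappa$ elements and admits a map $f$ as in Lemma 4.2. Fix distinct nonzero vectors $e_1,\dots,e_\kappa\in H$. Put $G_j=H\times H^{V_j}$ and $G=\bigoplus_jG_j$.

Call $z\in G_j$ *bad* if $z_0=e_\alpha$ for some $\alpha$ and the values $f(z_v)$ violate $\Pi_{j,\alpha}$. Call it *good* otherwise. More than half of $G_j$ is good, so every element of $G_j$ is a sum of two good elements.

Let $G'$ be the subspace of vectors with $z_{j,0}=0$ and $z_{j,v}=k_v$ for all $j$ and $v\in V_j$, where $(k_v)$ ranges over $H^V$. The columns of our matrix are the images in $G/G'$ of the good elements of all blocks. They span $G/G'$.

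In the YES case, take the target with $s_{j,0}=e_{\alpha_j}$ for optimal options $\alpha_j$, and with zeros elsewhere. After adding any element of $G'$, all blocks are nonzero and at least $(1-\varepsilon)N$ of them are bad. So at least $(2-\varepsilon)N$ columns are needed.

In the NO case, take any target $s$. Let $\alpha_j$ be the option with $s_{j,0}=e_{\alpha_j}$, or an arbitrary option if there is none. Let $\sigma$ be an optimal response. By Lemma 4.2 there are $k_v$ with $f(s_{j,v}+k_v)=\sigma_v$ for all coordinates $(j,v)$. After this shift at most $\varepsilon N$ blocks are bad, so $T=(1+\varepsilon)N$ columns suffice. For small $\varepsilon$ we have $2-\varepsilon>\rho(1+\varepsilon)$. $\square$

In the convention of [12], where a small radius is the YES case, this is $\Pi_2^p$-hardness. It matches the Arthur–Merlin protocol given there for factor 2.

## 5. Approximability and inapproximability from ratio two upward.

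### 5.1. Reaching ratio two with an oracle.

As in [12], we use the fact that an extremal target can be split into two parts in many ways, and that one of the two parts must always be difficult for the follower.

**Theorem 5.1.** *For both Frob and IGap there is a randomized polynomial time algorithm, with an oracle for the follower's problem, that returns a capacity together with its objective value. With probability at least $2/3$, this value is at least half of the optimum.*

*Proof.* Let $b=\max_ib_i$.

For IGap, let $x^*<b$ be optimal. By (3), for each $0\le x\le x^*$ one of $\gamma(x)$ and $\gamma(x^*-x)$ is at least $\Gamma/2$. So at least half of the capacities $0,\dots,x^*$ have value at least $\Gamma/2$. For every $j=0,\dots,\lceil\log b\rceil$, we evaluate four uniform samples from $\{0,\dots,2^j-1\}$, and we return the best sample overall. When $x^*+1\le2^j<2(x^*+1)$, each sample succeeds with probability at least $1/4$. The failure probability is at most $(3/4)^4<1/3$.

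For Frob, every residue modulo $b_1$ is reached by fewer than $b_1$ items, so $F<b^2$. Put $J=\lceil2\log b\rceil$. We maintain a hole $x$, starting with $x=1$. In one iteration we draw a uniform $k\in[2^j]$ for each $j=0,\dots,J$, and ask the oracle whether $x+k$ is a hole. We then replace $x$ by the largest hole found, if there is one.

Let $L=F-2x-1$. This number is initially below $2^J$ and never increases. Suppose that $L\ge1$. The map $z\mapsto F-z$ permutes $\{x+1,\dots,x+L\}$, and $z$ and $F-z$ cannot both be representable. So at least $L/2$ of these integers are holes, and at least $L/4$ of them are holes $x+k$ with $k\ge L/4$. The sample with $L\le2^j<2L$ finds such a hole with probability at least $1/8$. In that case $L$ falls to at most $L/2$.

Thus $L\le0$ holds after an expected number of at most $8J$ iterations. After $24J$ iterations it holds with probability at least $2/3$, and then $F\le2x+1$. We return $2x+1$ if this number is a hole. Otherwise $F\le2x$, and we return $x$. $\square$

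**Corollary 5.2.** *Unless the polynomial hierarchy collapses, 2 is the smallest constant factor within which randomized polynomial time algorithms with an NP oracle can approximate $F$, and likewise $\Gamma$, with probability at least $2/3$.*

*Proof.* An NP oracle solves the follower's problem, so Theorem 5.1 gives factor 2. By Theorem 4.1, a smaller factor would imply $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The theorem of Zachos [26] that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{PH}\subseteq\mathrm{BPP}$ holds relative to every oracle. We would get $\mathrm{PH}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$. $\square$

### 5.2. Inapproximability without an oracle.

We reduce from set cover, as [12] does for codes.

**Theorem 5.3.** *Under binary encoding, approximating $F$ or $\Gamma$ within any constant factor is NP-hard.*

*Proof.* Take an instance from Proposition 2.3 with ground set $X$ and minimum cover size $\theta\le|X|$. Assign distinct primes larger than $|X|+1$, of polynomial magnitude, to the elements of $X$. Let $M$ be their product. The generators are the unit generator and all nonzero residue vectors whose support lies in one of the given sets. All costs are 1. Since the sets have bounded size, there are polynomially many generators.

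Every target is a sum of at most one generator for each set in a cover, so $D\le\theta$. Conversely, consider the target whose coordinates all equal $|X|+1$. A representation of cost at most $|X|$ uses the unit generator at most $|X|$ times, which leaves every coordinate nonzero. The supports of its other generators must therefore cover $X$. Hence $D=\theta$.

Lemma 4.4 with $\Lambda=3$ gives $2M\theta\le F\le4M\theta$. Lemma 4.5 with $Q=2$ and $\bar D=|X|$ gives $R\theta/2\le\Gamma\le4R\theta$. An approximation of either value within $\rho$ thus yields an approximation of $\theta$ within $8\rho$. Proposition 2.3 completes the proof. $\square$

## 6. Conclusions.

For the Frobenius number and for the worst integrality gap of an integer knapsack, the difficulty of the second level persists for every constant ratio below 2. At ratio 2, random sampling and a knapsack solver suffice. In particular, no single-level integer program that is constructible in polynomial time can estimate these values within a constant factor below 2, unless the polynomial hierarchy collapses.

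Two questions remain open. The first is whether ratio 2 can be reached deterministically with an NP oracle. The second is the best ratio achievable in polynomial time without an oracle, which by Theorem 5.3 is unbounded unless P = NP. Theorem 3.1 may also be useful for other bilevel problems in which the leader's feasible set is a product of small sets.
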